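# Queue-Length Tails of Polling Systems under Two-Phase Switching Policies with Heavy-Tailed Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-queue polling system of Avrachenkov, Das, Kavitha and Singh, in which affine functions of the queue lengths decide when the server switches and an interrupted service restarts with a fresh duration. Such a policy also acts as a timeout. We ask how far it protects the system from heavy-tailed service times. Arrivals are Poisson, the load is below one, and switching times have at most stretched-exponential tails.

Suppose first that the product of the two switching slopes is below one, that service times at the first queue have tail index $\nu>1$, and that those at the second have at most stretched-exponential tails. Then the stationary queue lengths have tail index $\nu-1$, $\min\{2\nu-2,\nu-\frac12\}$ or $\infty$, according as the first slope is below, equal to or above the ratio of the arrival rates. In the last case Pareto-type service gives a tail of lognormal type, and we find the first two terms of its logarithm.

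If instead both queues have the same finite index $\nu>1$, every policy in the stable class identified by those authors gives index $\nu-1$. The best index over the whole eight-parameter family is exactly $\nu-\frac12$, and an explicit policy outside that class attains it. For $\frac32<\nu<2$ this is the difference between infinite and finite mean queue lengths.

## I. Introduction

In a polling system one server is shared by several queues, so a long service at one queue delays them all. For the single-server queue, service times with a regularly varying tail of index $\nu$ produce waiting times of index $\nu-1$ (see [2]). Boxma, Deng and Resing [3] proved the corresponding statement for gated and exhaustive polling. The same loss of one moment occurs for the workload in the time-limited model of [4].

The authors of [1] introduced a family $\mathcal T$ of two-phase switching policies, defined by affine functions of both queue lengths. They give a sufficient condition for stability, which defines a subclass $\mathcal T_s$. They also conjecture that the stationary means are finite on $\mathcal T_s$, and propose overflow probabilities as a criterion for robust design.

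In their model, arrivals at the *other* queue can call the server away in the middle of a service, and the interrupted service is later drawn afresh. Hence a switching policy is also a rule for abandoning long services. This raises the question we study: *which policies in $\mathcal T$ shield the queues from heavy-tailed service, and by how much?*

Restarting service by an external clock is known to reduce congestion (see [5]). Here there is no such clock. The time allowed to a service grows with the backlog, so one long service makes room for a longer one. Queue-length-based scheduling under heavy tails is studied in [6], [7], but there the heavy tails lie in the arrivals and no work is abandoned. Overflows caused by a fixed number of big jumps appear in [7], [8], and [9] treats a critical case in which a big job interacts with diffusive fluctuations. To our knowledge, stationary tails under the policies of [1] have not been determined, apart from classical special cases such as exhaustive service.

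We prove three results, all for load below one and switching times with at most stretched-exponential tails.

- Theorem 1 gives the tail index of every policy whose two slopes have product below one, for any service tail indices exceeding one. This covers all of $\mathcal T_s$.
- Theorem 2 gives two-term lognormal asymptotics when only one queue has Pareto-type service and such a policy times that service out.
- Theorem 3 finds the best tail index over all of $\mathcal T$ when the two service laws have the same finite index.

Depending on the regime, our lower bounds reach level $x$ through one long service, through about $\log\log x$ of them, or through about $\log x$ of them.

## II. Polling System and Switching Policies

One server alternates between queues $Q_1$ and $Q_2$, which have infinite buffers. We write $j=3-i$ and $\mathbf N(t)=(N_1(t),N_2(t))$ for the numbers of customers present. The mean service time is the unit of time, so $\mu=1$ in the notation of [1].

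### A. The Two-phase Family $\mathcal T$ and its Slopes

A policy in $\mathcal T$ has eight non-positive parameters $\alpha_i^B,\beta_i^B,\alpha_i^C,\beta_i^C$. The *beginning phase* of a visit to $Q_i$ lasts until the first time that
$$\alpha_i^BN_i+N_j+\beta_i^B\ge0. \tag{1}$$
The *concluding phase* then lasts until the first time that
$$N_i+\alpha_i^CN_j+\beta_i^C\le0, \tag{2}$$
at which point the server leaves. Either phase may have length zero. The class considered in [1] is $\mathcal T_s=\{\alpha_1^C\alpha_2^C<1\}$.

Define the *slope* at $Q_i$ by
$$c_i:=\min\{|\alpha_i^C|,\,1/|\alpha_i^B|\},\qquad 1/0:=\infty .$$
Every policy in $\mathcal T_s$ has $c_1c_2<1$.

**Lemma 1.** *For each policy in $\mathcal T$ there are real numbers $h_i$ and an integer $K\ge1$ such that, with $Z_i(\mathbf n):=n_i-c_in_j-h_i$:*

- **(P1)** *the server leaves $Q_i$ only when $Z_i\le0$;*
- **(P2)** *if $N_j\ge K$, it leaves $Q_i$ as soon as $Z_i\le0$, and in particular as soon as $N_i=0$.*

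*Proof.* If $\alpha_i^B\alpha_i^C\ge1$, take $h_i=-\beta_i^B/\alpha_i^B$. Then (1) reads $Z_i\le0$ and implies (2). It holds when $N_i=0$ and $N_j\ge|\beta_i^B|$.

If $\alpha_i^B\alpha_i^C<1$, take $h_i=|\beta_i^C|$. Then (2) reads $Z_i\le0$, and it holds when $N_i=0$. It implies (1) once $(1-\alpha_i^B\alpha_i^C)N_j\ge\alpha_i^B\beta_i^C+|\beta_i^B|$. ∎

### B. Arrival and Service Processes

Customers arrive at $Q_i$ in a Poisson stream of rate $\rho_i>0$, and *we assume throughout that $\rho:=\rho_1+\rho_2<1$*. Switching times from $Q_i$ are distributed as $S_i>0$, with mean $s_i$. Each service attempt at $Q_i$ has a duration distributed as $J_i>0$, with mean one and tail $\bar F_i(t)=P(J_i>t)$. All these quantities are independent.

An attempt in progress is lost when the server leaves. If the policy holds the server at an empty queue, service starts again at the next arrival. This is the model of [1], with the service law allowed to depend on the queue.

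Call a random variable $\xi\ge0$ *tame* if $P(\xi>t)\le C\exp(-t^c)$ for some $c,C>0$. We use two assumptions.

- **A.1:** $S_1$ and $S_2$ are tame.
- **A.2:** Each $J_i$ has a tail index $\nu_i\in(1,\infty]$, that is, $-\log\bar F_i(t)/\log t\to\nu_i$.

A tame service time has index $\infty$.

## III. Two Classes of Policies

### A. The Pareto Class of [1]

The numerical study in [1] singles out the class $\mathcal P_s\subset\mathcal T_s$ of policies that are exhaustive at one queue. Up to relabelling, the server empties $Q_2$ and leaves $Q_1$ when $N_1\le c_1N_2$. Thus $c_2=0$, while $c_1\ge0$ is free. All three tail regimes occur within this class.

### B. Proportional Policies

For $b>0$, let $\pi_b\in\mathcal T$ have
$$\alpha_i^B=-\rho_j/\rho_i,\qquad\beta_i^B=-\rho_jb,\qquad\alpha_i^C=-\rho_i/\rho_j,\qquad\beta_i^C=0 .$$
The server then leaves $Q_i$ at the first time that $N_j/\rho_j\ge N_i/\rho_i+b$. This is a weighted longest-queue rule with hysteresis, a familiar device when switching takes time (see, e.g., [10]). Here $c_1c_2=1$, so $\pi_b\notin\mathcal T_s$.

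## IV. Random Systems

From now on $C$ and $c$ (without subscript) denote positive constants that may change from line to line.

### A. Evolution during One Visit

An *$i$-leg* is a switching period from $Q_j$ together with the following visit to $Q_i$. By (P1), it starts in $\mathcal X_i:=\{\mathbf n:Z_j(\mathbf n)\le0\}$. We write $E_{\mathbf n}$ for expectation given the starting state.

Within a leg, time is measured from the start of the visit. Let $M$ be the length of the visit and $\Lambda_1,\Lambda_2$ the arrival processes. Let $J_{i,1},J_{i,2},\dots$ be the durations drawn for successive attempts, with partial sums $\Sigma_m$. Let $D(t)$ count the services completed by time $t$, and put $D=D(M)$. Then $Z(t):=Z_i(\mathbf N(t))$ satisfies, for $t\le M$,
$$Z(t)=Z(0)+W(t)-D(t),\qquad W:=\Lambda_i-c_i\Lambda_j. \tag{3}$$
The process $W$ has drift $-\delta_i$, where
$$\delta_i:=c_i\rho_j-\rho_i .$$

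Let $\sigma$ be the time of the $K$-th arrival to $Q_j$. By (P2), the server is not idle between $\sigma$ and $M$. Therefore
$$M\le\sigma+B,\qquad B:=\inf\{t\ge0:\Sigma_{N_i(0)+\Lambda_i(\sigma+t)}\le t\}. \tag{4}$$
Given $N_i(0)+\Lambda_i(\sigma)$, the variable $B$ is a sum of that many independent M/G/1 busy periods at load $\rho_i$. In particular $E_{\mathbf n}M<\infty$. Since the idle time is at most $\sigma$,
$$\Sigma_D\le M\le\sigma+\Sigma_{D+1}. \tag{5}$$
At any $t<M$, either $Z(t)>0$ or $N_j(t)<K$. The jumps of $Z$ are bounded, so
$$Z(t)\ge-C\ \text{ for }t<M,\qquad\min\{Z(0),-C\}\le Z(M)\le0. \tag{6}$$

### B. Markov Chain at Server Departure Epochs

A *cycle* is a 1-leg followed by a 2-leg, and $\Psi$ denotes its duration. The starting states of successive cycles form a Markov chain on $\mathcal X_1$. A switching period can bring any numbers of arrivals, so any two states have a common successor. Hence the chain has at most one invariant law.

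We call a policy *stable* if an invariant law exists and $E\Psi<\infty$ under it. The time-stationary queue lengths $\mathbf N_*$ then have the law
$$P(\mathbf N_*\in\cdot)=\frac1{E\Psi}\,E\int_{\text{cycle}}1\{\mathbf N(t)\in\cdot\}\,dt. \tag{7}$$
Throughout, $N_*$ stands for either coordinate of $\mathbf N_*$.

Put $V_i(\mathbf n):=\rho_jn_i+(1-\rho_i)n_j$. The function $V_1$ is the Lyapunov function of [1]. An $i$-leg started at $\mathbf n$ has *level* $y:=1+V_i(\mathbf n)$. Define
$$\eta_i:=1+\delta_i,\qquad\gamma_i:=\frac{\rho_i+(1-\rho_j)c_i}{\eta_i},\qquad\zeta_i:=\frac{1-c_1c_2}{\rho_j+(1-\rho_i)c_j},$$
and $\omega_i:=c_i+(1-\rho_i)\zeta_i$. Direct expansion gives
$$V_j(\mathbf n)=\gamma_iV_i(\mathbf n)+\frac{1-\rho}{\eta_i}(n_i-c_in_j), \tag{8}$$
$$n_i-c_in_j=\zeta_iV_i(\mathbf n)-\omega_i(n_j-c_jn_i), \tag{9}$$
$$1-\gamma_1\gamma_2=\frac{(1-\rho)(1-c_1c_2)}{\eta_1\eta_2}. \tag{10}$$

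### C. Stationary Tails

Define
$$\kappa_i:=\begin{cases}\nu_i-1,&c_i<\rho_i/\rho_j,\\[2pt] \min\{2\nu_i-2,\ \nu_i-\tfrac12\},&c_i=\rho_i/\rho_j,\\[2pt] \infty,&c_i>\rho_i/\rho_j.\end{cases}$$

**Theorem 1. [Tail index]** *Assume A.1, A.2 and $c_1c_2<1$. Then the policy is stable and*
$$\lim_{x\to\infty}\frac{-\log P(N_*>x)}{\log x}=\min\{\kappa_1,\kappa_2\}.$$

*Proof.* See the Appendix.

The three cases correspond to the sign of $\delta_i$. During a long service, $Z$ moves like $W$. If $\delta_i<0$, it drifts away from the switching line, and one long service fills both queues.

If $\delta_i=0$, a service of length $x$ must also survive the fluctuations of $W$. Starting near the line, this costs a factor $x^{-1/2}$. The cost is avoided if the system first reaches level $\sqrt x$, before that $x^{1/4}$, and so on. This cascade is the cheaper route when $\nu_i<\frac32$.

Under A.1 and A.2, Theorem 1 confirms the conjecture of [1] on finite means when $\min\{\kappa_1,\kappa_2\}>1$. It shows that the means are infinite when $\min\{\kappa_1,\kappa_2\}<1$. The proof does not need assumption R.1 of [1].

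If $\delta_i>0$, a long service is abandoned after a time proportional to the level. The next result identifies the tail in this case.

**Theorem 2. [Lognormal tail]** *Assume A.1, $c_1c_2<1$ and $c_1>\rho_1/\rho_2$. Let $J_2$ be tame, and let $ct^{-\nu}\le\bar F_1(t)\le Ct^{-\nu}$ for large $t$, where $\nu>1$. Then*
$$-\log P(N_*>x)=\frac{\nu-1}{2\log g}(\log x)^2+\frac{\log x\,\log\log x}{\log g}+O(\log x),$$
*where*
$$g:=1+\frac{\rho_1(1-c_1c_2)}{(\rho_2c_1-\rho_1)(1-\rho_2+\rho_1c_2)}.$$

*Proof.* See the Appendix.

The number $g$ is the factor by which the level grows over a cycle in which almost nobody is served at $Q_1$. At level $y$, such a cycle has probability roughly $y^{1-\nu}$, and about $\log x/\log g$ of them in succession lead to level $x$. The second term is the price of having each long service occur early in its visit. Expansions of this shape are classical for the pantograph equation [11], although our proof does not use that equation.

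The condition $c_1c_2<1$ allows at most one queue to be protected. When both queues are equally heavy-tailed, as with a common service law, one has to look outside $\mathcal T_s$.

**Theorem 3. [Best index over $\mathcal T$]** *Assume A.1 and A.2 with $\nu_1=\nu_2=\nu<\infty$.*

1. *Every policy with $c_1c_2<1$, and hence every policy in $\mathcal T_s$, has $P(N_*>x)=x^{-(\nu-1)+o(1)}$.*
2. *Every stable policy in $\mathcal T$ has $P(N_*>x)\ge x^{-(\nu-1/2)-o(1)}$. Unless $c_i=\rho_i/\rho_j$ for both $i$, it even has $P(N_*>x)\ge x^{-(\nu-1)-o(1)}$.*
3. *If $2(1-\rho)b>s_1+s_2+2$, then $\pi_b$ is stable and has $P(N_*>x)=x^{-(\nu-1/2)+o(1)}$.*

*Proof.* See the Appendix.

Thus for $\frac32<\nu<2$, both stationary means are infinite throughout $\mathcal T_s$, and both are finite under $\pi_b$ with $b$ large. In this range neither $\mathcal P_s$ nor $\mathcal T_s$ can supply the Pareto frontier of mean queue lengths over $\mathcal T$.

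## V. Numerical Illustration

We evaluate the formulas for $\rho_1=\rho_2=0.4$ and unit switching times. Take a policy in $\mathcal P_s$ with $c_2=0$, Pareto service at $Q_1$ and exponential service at $Q_2$. The table gives the leading term of $-\log P(N_*>x)$.

| Slope | $\nu=1.4$ | $\nu=1.8$ |
|---|---|---|
| $c_1<1$ | $0.4\log x$ | $0.8\log x$ |
| $c_1=1$ | $0.8\log x$ | $1.3\log x$ |
| $c_1=2$, so $g=8/3$ | $\approx0.204(\log x)^2$ | $\approx0.408(\log x)^2$ |

If both queues have Pareto service with $\nu=1.8$, the index is $0.8$ on all of $\mathcal T_s$. It is $1.3$ under $\pi_b$ for every $b>10$.

## VI. Future Directions

Our asymptotics are logarithmic, and exact equivalents remain open. The cascades described above attain the lower bounds, but we have not proved a limit theorem for the path conditioned on overflow. With three or more queues, it would be interesting to know which sets of queues a stable affine policy can protect at once.

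## VII. Conclusion

When interrupted services are resampled, the position of a switching line relative to the arrival direction decides how much of a heavy service tail reaches the queues. Under our assumptions, a single Pareto-type source can be reduced to a tail of lognormal type. With two equally heavy sources, the family $\mathcal T$ can recover exactly half of the moment lost under exhaustive service, but only outside $\mathcal T_s$.

## Appendix

**Conventions.** Tameness is equivalent to a bound $\|\xi\|_p\le Cp^C$ for all $p\ge1$. By Hölder's inequality, sums, products and powers of tame variables are tame, with no independence required.

The letter $\xi$ denotes a tame variable $\ge1$, which may change from line to line and whose constants do not depend on the starting state. We write $U=O_*(V)$ for $|U|\le\xi V$. We often use Young's inequality in the form $\xi v^{2/3}\le\varepsilon v+C_\varepsilon\xi^3$.

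For partial sums $R_m$ of i.i.d. tame variables, the Marcinkiewicz–Zygmund inequality gives $\|R_m-ER_m\|_p\le C\sqrt{pm}\,\|R_1\|_p$ for $p\ge2$. Dividing by $m^{2/3}$ and summing $p$-th powers over $m$, with $p\ge12$, shows that $\sup_m m^{-2/3}|R_m-ER_m|$ is tame. Hence, simultaneously for all $t$ and $m$,
$$\Lambda_k(t)=\rho_kt+O_*\big((1+t)^{2/3}\big),\qquad\Sigma_m=m+O_*(m^{2/3})\ \text{ if $J_i$ is tame}. \tag{11}$$
In particular, the number of arrivals in a switching period is tame. The duration of a leg and the largest population during it are at most $C(y+M)+\xi$.

We use four standard facts.

- **(F1)** A stable M/G/1 busy period has a finite $p$-th moment, $p\ge1$, if the service time does [12].
- **(F2)** If $\delta_i=0$, then $w(z,t):=P(\inf_{s\le t}W(s)>-z)$ lies between constant multiples of $\min\{1,z/\sqrt t\}$, for $z\ge1$ and $t>0$. This is the survival estimate for centred random walks of finite variance [13, §5.1], applied to the jump chain of $W$.
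- **(F3)** For nonnegative $X_m$ adapted to $(\mathcal G_m)$ and $p\ge1$,
$$E\Big(\sum X_m\Big)^p\le C_p\Big\{E\Big(\sum E[X_m\mid\mathcal G_{m-1}]\Big)^p+\sum EX_m^p\Big\}.$$
For independent centred $X_m$ and $p\ge2$, $E|\sum X_m|^p\le C_p\{(\sum EX_m^2)^{p/2}+\sum E|X_m|^p\}$. These are the Burkholder–Rosenthal inequalities [14].
- **(F4)** Let $P$ be a Markov kernel on a countable set, and let $U\ge0$ with $PU<\infty$. If $PU\le U-c$ outside a finite set, an invariant law exists. If $PU\le U-f+h$ with $f,h\ge0$, then $Ef\le Eh$ under an invariant law [15].

Assumptions A.1 and A.2 are in force below; the hypotheses of Theorem 2 imply them. We write $Y'$ for the level of the next leg and $Y''$ for that of the leg after it. In stationarity, $Y_i$ and $M_i$ denote the level and visit time of an $i$-leg, and $T_i(u):=P(Y_i\ge u)$.

**Lemma 2.** *Let $c_1c_2<1$. For an $i$-leg started at $\mathbf n\in\mathcal X_i$,*
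$$Z(0)=\zeta_iy+\omega_i|Z_j(\mathbf n)|+O_*(1),\qquad Z(M)=O_*(1), \tag{12}$$
$$\delta_iM+D=Z(0)+O_*\big((1+M)^{2/3}\big), \tag{13}$$
$$Y'=\gamma_i\big(y+\rho_j(M-D)\big)+O_*\big((1+M)^{2/3}\big). \tag{14}$$
*If $\delta_i>0$ or $J_i$ is tame, then $M\le Cy+\xi$. If $J_i$ is tame, then also $Y'=\gamma_iy+O_*(y^{2/3})$.*

*Proof.* The first part of (12) follows from (9) and $Z_j(\mathbf n)\le0$. It gives $Z(0)\ge-\xi$, so (6) gives the second part. Then (3) and (11) give (13).

During the visit, $V_i$ changes by
$$\rho_j(\Lambda_i(M)-D)+(1-\rho_i)\Lambda_j(M)=\rho_j(M-D)+O_*\big((1+M)^{2/3}\big).$$
Applying (8) at time $M$, where $Z(M)=O_*(1)$, gives (14).

If $\delta_i>0$, then (13), $Z(0)\le Cy+\xi$ and Young's inequality give $M\le Cy+\xi$.

If $J_i$ is tame, choose $\varepsilon>0$ with $(1+\varepsilon)(\rho_i+\varepsilon)<1$. By (5) and (11),
$$M\le(1+\varepsilon)D+\xi,\qquad D\le N_i(0)+\Lambda_i(M)\le Cy+(\rho_i+\varepsilon)M+\xi .$$
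Thus $M+D\le Cy+\xi$. Using (5) and (11) again gives $M-D=O_*(y^{2/3})$, and (14) finishes the proof. ∎

**Lemma 3.**

*(a) Consider any policy with $\delta_i=0$, and let $\nu_i\le p<\nu_i+\frac12$. There is $r\ge p$ such that $E_{\mathbf n}M^p\le C(1+Z_i(\mathbf n)^+)^r$. One can take $r=p$ if $p<2\nu_i-1$.*

*(b) If $c_1c_2<1$ and $1\le p<1+\kappa_i$, then $E_{\mathbf n}M^p\le Cy^p$ on $\mathcal X_i$.*

*Proof.* (a) Choose $a\in(1,\nu_i)$ with $p<a+\frac12$. If $p<2\nu_i-1$, require also $p\le2a-1$. Put
$$q=2(p-a)\in(0,1),\qquad r=\max\{p,1+q\}.$$
Then $r=p$ when $p\le2a-1$. In all cases $r<3p/2$, because $p>1+q/2$.

Fix $t_0<\infty$ and put $\bar M=M\wedge t_0$. Let $\tau_m$ be the starting time of the $m$-th attempt, or $\infty$ if there is none, and let $I_m=1\{\tau_m<\bar M\}$. Let $X_m$ be $I_m$ times the time actually spent on that attempt. Let $\mathcal G_{m-1}$ be the history up to $\tau_m\wedge M$, excluding $J_{i,m}$. Then $E[X_m\mid\mathcal G_{m-1}]\le I_m$.

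By (6), the attempt lasts longer than $t$ only if $J_{i,m}>t$ and
$$W(\tau_m+s)-W(\tau_m)\ge-Z(\tau_m)-C\quad\text{for all }s\le t.$$
These two events are conditionally independent. With $z_m=1+Z(\tau_m)^+$, (F2) and $\bar F_i(t)\le Ct^{-a}$ give
$$E[X_m^p\mid\mathcal G_{m-1}]\le CI_m\int_0^\infty t^{p-1-a}\min\{1,z_m/\sqrt t\}\,dt\le CI_mz_m^q .$$

Let $H=1+Z(0)^++\sup_{t\le\bar M}|W(t)|$. When $I_m=1$, (3) and (6) give $z_m\le H$ and $m-1=D(\tau_m)\le H+C$. Hence $\sum I_m\le CH$. Since $\bar M\le\sigma+\sum X_m$, (F3) yields
$$u:=E_{\mathbf n}(1+\bar M)^p\le CE_{\mathbf n}[H^p+H^{1+q}]\le CE_{\mathbf n}H^r .$$
As $\delta_i=0$, (11) gives $H\le Z_i(\mathbf n)^++\xi(1+\bar M)^{2/3}$. By Hölder's inequality,
$$u\le C(1+Z_i(\mathbf n)^+)^r+Cu^{2r/(3p)}.$$
The last exponent is below one and $u$ is finite, so $u\le C(1+Z_i(\mathbf n)^+)^r$. The constants do not depend on $t_0$, and we let $t_0\to\infty$.

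(b) For $p<\nu_i$, use (4), (F1) and Minkowski's inequality. Otherwise $\delta_i\ge0$. Use part (a) if $\delta_i=0$ and Lemma 2 if $\delta_i>0$. ∎

**Lemma 4.** *Let $c_1c_2<1$. As $y\to\infty$ within $\mathcal X_i$, we have $Y'/y\to\gamma_i$ in probability, and $E_{\mathbf n}(Y'/y)^p\to\gamma_i^p$ for $1\le p<1+\kappa_i$.*

*Proof.* By Lemma 3(b), $M/y$ is tight. So is $D/y$, since $D\le N_i(0)+\Lambda_i(M)$. For each fixed $A$, the strong law gives $y^{-1}\max_{m\le Ay}|\Sigma_m-m|\to0$. By (5), $(M-D)/y\to0$ in probability, and (14) gives the first claim.

Since $Y'\le C(y+M)+\xi$, Lemma 3(b) with a slightly larger exponent shows that $(Y'/y)^p$ is uniformly integrable. ∎

For the lower bounds, let $G_i(t)$ be the stationary probability that an $i$-leg *stalls until $t$*, meaning that
$$M>t,\qquad D(t)\le\rho_it/8,\qquad\Lambda_k(t/2)\ge\rho_kt/4\quad(k=1,2).$$
We use the notation $w(z,t)$ of (F2) for every value of $\delta_i$.

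**Lemma 5.** *For any stable policy, any $z\ge1$ and any integer $m$ with $1\le m\le\rho_it/8$,*
$$P(N_*>ct)\ge c\,t\,G_i(t), \tag{15}$$
$$G_i(t)\ge\tfrac12P\big(Z(0)\ge m+z\big)\,m\bar F_i(t)\,\big(w(z,t)-Ce^{-ct}\big). \tag{16}$$
*In particular, for large $t$,*
$$G_i(t)\ge c\bar F_i(t)\ \text{ if }\delta_i<0,\qquad G_i(t)\ge c\,t^{-1/2}\bar F_i(t)\ \text{ if }\delta_i=0. \tag{17}$$

*Proof.* In a stalled leg both queues exceed $ct$ throughout $[t/2,t]$. So (7) gives (15).

For (16), consider three independent events:

- $Z(0)\ge m+z$;
- $\max_{k\le m}J_{i,k}>t$;
- $\inf_{s\le t}W(s)>-z$, and $\Lambda_k(t/2)\ge\rho_kt/4$ for $k=1,2$.

The second has probability at least $m\bar F_i(t)/2$, because $m\bar F_i(t)\le m/t\le1$. The third has probability at least $w(z,t)-Ce^{-ct}$. On their intersection, $D(s)<m$ and hence $Z(s)>0$ for all $s\le t\wedge M$. By (P1), $M>t$, so the leg stalls.

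Arrivals during the switching period make $P(Z(0)\ge1+z)$ positive for every $z$. Take $m=1$ and $z$ fixed. If $\delta_i<0$, then $W$ has positive drift, so $\inf_tw(z,t)>0$ for large $z$. If $\delta_i=0$, use (F2). This gives (17). ∎

**Proof of Theorem 1.**

*Upper bound.* Let $1\le p<1+\min\{\kappa_1,\kappa_2\}$. By Lemma 4, for every $\varepsilon>0$,
$$E_{\mathbf n}(Y')^p\le(\gamma_i+\varepsilon)^py^p+C\quad\text{on }\mathcal X_i .$$
By (10), $\gamma_1\gamma_2<1$. Composing two legs therefore gives $E_{\mathbf n}(Y'')^p\le\theta y^p+C$ with $\theta<1$.

By (F4), an invariant law exists and $EY_1^p<\infty$. Hence $EY_2^p<\infty$, and $EM_i^p<\infty$ by Lemma 3(b). So the policy is stable. By (7),
$$EN_*^{p-1}\le\frac1{E\Psi}\sum_{i=1}^2E\big(C(Y_i+M_i)+\xi\big)^p<\infty, \tag{18}$$
where $C$ and $\xi$ do not depend on $p$. Markov's inequality gives the required upper bound on the tail.

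*Lower bound.* Fix $i$ with $\kappa_i<\infty$ and put
$$\vartheta:=\limsup_{t\to\infty}\frac{-\log G_i(t)}{\log t}.$$
By (15), it suffices to show that $\vartheta\le1+\kappa_i$. By (17), $\vartheta\le\nu_i$ if $\delta_i<0$, and $\vartheta\le\nu_i+\frac12$ if $\delta_i=0$. It remains to prove $\vartheta\le2\nu_i-1$ when $\delta_i=0$.

A leg that stalls until $t$ ends with $N_j\ge\rho_jt/4$, so $T_j(ct)\ge G_i(t)$. Lemma 4 and stationarity give $T_i(\gamma_ju/2)\ge T_j(u)/2$ for large $u$. By (12), again for large $u$,
$$P\big(Z(0)\ge\zeta_iu/2\big)\ge T_i(u)/2. \tag{19}$$
Combining these three bounds, there is a constant $A$ such that $P(Z(0)\ge2u)\ge G_i(Au)/4$ for large $u$.

Now take $m=z=\lceil\sqrt t\rceil$ in (16). By (F2),
$$G_i(t)\ge c\sqrt t\,\bar F_i(t)\,G_i\big(A\lceil\sqrt t\rceil\big).$$
Thus $\vartheta\le\nu_i-\frac12+\vartheta/2$. Since $\vartheta$ is finite, $\vartheta\le2\nu_i-1$. ∎

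**Proof of Theorem 2.** Write $\delta,\eta,\zeta$ for $\delta_1,\eta_1,\zeta_1$. Put $\gamma=\gamma_1\gamma_2<1$, $a=\nu-1$ and $\ell=\log g$. Here $\kappa_1=\kappa_2=\infty$, so by the preceding proof the policy is stable and $f(p):=EY_1^p$ is finite for all $p$.

*Step 1: the cycle map.* Start a cycle at $\mathbf n\in\mathcal X_1$, and let $M,D,\Sigma_m$ refer to its visit to $Q_1$. By Lemma 2, $M\le A_0y+\xi$ for a constant $A_0$. Hence (13) gives
$$M-D=\frac{Z(0)-\eta D}{\delta}+O_*(y^{2/3}).$$
Insert this and (12) into (14), and apply the last assertion of Lemma 2 to the 2-leg. Direct computation shows that $\gamma(1+\rho_2\zeta/\delta)=g$, and so
$$Y''=gy-\chi D+\chi'|Z_2(\mathbf n)|+O_*(y^{2/3}), \tag{20}$$
where $\chi=\gamma\rho_2\eta/\delta$ and $\chi'=\gamma\rho_2\omega_1/\delta$ are positive. Note that $g-\chi\zeta/\eta=\gamma<1$.

*Step 2: few completed services are unlikely.* Consider a stationary cycle, so that $Y:=Y_1$ and $Y''$ have the same law. Its starting value of $|Z_2|$ is tame, by (12) applied to the preceding leg. By (20), (13), (12) and (5), there is one tame $\xi$ such that
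$$Y''\le gY-\chi(D+1)+\xi Y^{2/3},\qquad\delta\Sigma_{D+1}+D+1\ge\zeta Y-\xi Y^{2/3}. \tag{21}$$

Choose $0<u_1<u_2<\zeta/\eta$ with $g-\chi u_1<1$, and define
$$L:=\min\{m\ge1:\delta\Sigma_m+m\ge\eta u_2Y\}.$$
We claim that
$$P(L\le m\mid Y)\le CmY^{-\nu}\qquad\text{for }m\le u_1Y. \tag{22}$$

Indeed, given $Y=y$, this event implies $\Sigma_m-m\ge cy$, and the attempt durations are independent of $Y$. Fix $r\in(1,\min\{\nu,2\})$ and $q>\max\{\nu,2\}$. Then $E(J_1\wedge y)^2\le Cy^{2-r}$ and $E(J_1\wedge y)^q\le Cy^{q-\nu}$. Truncating the summands at $y$, and using Markov's inequality with (F3), we get
$$P(\Sigma_m-m\ge cy)\le m\bar F_1(y)+Cmy^{-\nu}+C(my^{-r})^{q/2}.$$
For $m\le u_1y$, the last term is at most $Cmy^{-r-(r-1)(q/2-1)}$. Taking $q$ large proves (22).

*Step 3: upper bound.* In this step the constants do not depend on $p$. Let $p$ be large and put $\mathcal E=\{p\xi\le Y^{1/3}\}$, with $\xi$ from (21).

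Off $\mathcal E$ we have $Y''\le C(p\xi)^3$, so $E[(Y'')^p;\mathcal E^c]\le p^{Cp}$.

On $\mathcal E$ the errors in (21) are at most $Y/p$. Hence $D+1\ge L$, and
$$Y''\le(g+1/p)Y-\chi L .$$
If $L>u_1Y$, this is at most $\theta Y$ for a fixed $\theta<1$. Otherwise we use $1+v\le e^v$ to get
$$(Y'')^p\le e\,(gY)^pe^{-sL},\qquad s:=\frac{p\chi}{gY}.$$
By (22),
$$E[e^{-sL};L\le u_1Y\mid Y]=\int_0^\infty se^{-sv}P(L\le v\wedge u_1Y\mid Y)\,dv\le\frac{CY^{-\nu}}s\le\frac{CY^{-a}}p .$$
Adding the three contributions and absorbing the finite term $\theta^pf(p)$, we obtain
$$f(p)\le\frac{Cg^p}{p}f(p-a)+p^{Cp}\qquad(p\ge p_0), \tag{23}$$
for some $p_0\ge a+2$.

Let $\varphi(p)=(\ell p^2/2-p\log p)/a+Ap$. Then
$$\varphi(p)-\varphi(p-a)\ge\ell p-\log p+Aa-1-\ell a/2 .$$
For $A$ large, both $Cg^pp^{-1}e^{\varphi(p-a)}$ and $p^{Cp}$ are at most $\frac12e^{\varphi(p)}$ for all $p\ge p_0$. Increasing $A$ further gives $f\le e^\varphi$ on $[p_0-a,p_0]$. Induction in (23) now gives $f(p)\le e^{\varphi(p)}$ for all $p\ge p_0$.

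By Lemma 2, each of $M_1$, $Y_2$ and $M_2$ is at most $CY+\xi$. So (18) gives $P(N_*>x)\le x^{1-p}C^pe^{\varphi(p)}$. The choice $p=a(\log x)/\ell$ yields
$$\log P(N_*>x)\le-\frac{a(\log x)^2}{2\ell}-\frac{\log x\,\log\log x}{\ell}+C\log x .$$

*Step 4: lower bound.* Let $u$ be large and put $A_1=4g/\gamma$. Start a cycle at a level $y\in[u,A_1u]$, and take
$$m=\lceil u/\log u\rceil,\qquad t=(A_0A_1+1)u .$$
Choose one tame $\xi$ that serves both in (20) and in $M\le A_0y+\xi$. The event $\{\max_{k\le m}J_{1,k}>t,\ \xi\le u^{1/4}\}$ has probability at least
$$\tfrac12m\bar F_1(t)-P(\xi>u^{1/4})\ge cu^{-a}/\log u .$$
On this event $M\le t$, so $D<m$. Then (20) gives $Y''\ge gu\,e^{-A_2/\log u}$ for a constant $A_2$.

If instead $y>A_1u$, two applications of Lemma 4 give $Y''\ge\gamma y/4\ge gu$ with probability at least $\frac14$. By stationarity,
$$T_1\big(gu\,e^{-A_2/\log u}\big)\ge\frac{cu^{-a}}{\log u}\,T_1(u). \tag{24}$$

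Also $T_1(u)>0$ for all $u$, because a 2-leg can bring arbitrarily many customers to $Q_1$. Fix a large $v_0\ge2A_2/\ell$ and set $v_{k+1}=v_k+\ell-A_2/v_k$. By (24), the increments of $-\log T_1(e^{v_k})$ are at most $av_k+\log v_k+C$.

The function $\psi(v)=(av^2/2+v\log v)/\ell+Av$ is convex, so
$$\psi(v_{k+1})-\psi(v_k)\ge\psi'(v_k)(\ell-A_2/v_k)\ge av_k+\log v_k-C+A\ell/2 .$$
For $A$ large this gives $-\log T_1(e^{v_k})\le\psi(v_k)+C$. The gaps $v_{k+1}-v_k$ lie in $[\ell/2,\ell]$ and $T_1$ is monotone. Hence $-\log T_1(u)\le\psi(\log u)+C\log u$ for all large $u$.

Finally, take $m=1$ and $z=2\delta t$ in (16). By the strong law, $w(2\delta t,t)\to1$. Together with (15) and (19), this gives
$$P(N_*>ct)\ge c\,t\,\bar F_1(t)\,T_1(Ct).$$
The factor $t\bar F_1(t)$ and the constants change the logarithm only by $O(\log t)$. This matches the upper bound. ∎

**Proof of Theorem 3.**

*Part 1.* If $c_1c_2<1$, then $c_i<\rho_i/\rho_j$ for some $i$. Hence $\min\{\kappa_1,\kappa_2\}=\nu-1$, and Theorem 1 applies.

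*Part 2.* If some $\delta_i<0$, or if $\delta_1=\delta_2=0$, the stated bounds follow from (15) and (17). In the remaining case $c_1c_2>1$, and we check that the policy is not stable.

Choose $v_1,v_2>0$ with $v_i<c_iv_j$ for both $i$. For large $R$, let $\mathcal R=\{n_1\ge Rv_1,\ n_2\ge Rv_2\}$. By (P2), a service at $Q_i$ can be completed from a state in $\mathcal R$ only if $Z_i>0$. It then leaves more than $c_iRv_j+h_i-1\ge Rv_i$ customers in $Q_i$. So the process never leaves $\mathcal R$.

From any state, $\mathcal R$ is entered with positive probability during a switching period. An invariant law would therefore be carried by $\mathcal R$ for every large $R$, which is impossible.

*Part 3.* Under $\pi_b$ we have $\delta_i=0$, $\eta_i=1$, $\gamma_i=\rho_i/\rho_j$, $h_i=-\rho_ib$, and
$$Z_1/\rho_1+Z_2/\rho_2=2b .$$
Thus $Z_i\ge0$ on $\mathcal X_i$, and $Z(0)\ge-\xi$. By (6), both $Z_1$ and $Z_2$ are $O_*(1)$ at the end of every leg.

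Fix $p\in[\nu,\nu+\frac12)$. For a cycle started at $\mathbf n\in\mathcal X_1$, put $z=1+Z_1(\mathbf n)$. Let $\Theta$ be the duration of the cycle plus its total number of arrivals and completed services. By (3) and (6), $D\le Z(0)^++|W(M)|+C$ in each leg. Hence $\Theta\le C(z+M_1+M_2)+\xi$, where $M_1,M_2$ are the two visit times. Lemma 3(a) now gives, for some $r$,
$$E_{\mathbf n}\Theta^p\le Cz^r. \tag{25}$$

Next we bound the drift of $U_i:=V_i/\rho_j$. Let $I$ be the idle time in the visit of an $i$-leg, so that $M\le I+\Sigma_{D+1}$. The event $\{D+1\ge m\}$ is independent of $J_{i,m}$. Wald's identity therefore gives
$$E_{\mathbf n}(M-D)\le1+E_{\mathbf n}I .$$
Optional stopping gives $E_{\mathbf n}\Lambda_k(M)=\rho_kE_{\mathbf n}M$. Combining these facts with (8) and (P1),
$$E_{\mathbf n}U_j(\mathbf N(M))\le U_i(\mathbf n)+s_j+1+E_{\mathbf n}I-(1-\rho)b. \tag{26}$$

As $y\to\infty$ within $\mathcal X_i$, we have $n_i\to\infty$. Idling requires $Q_i$ to empty before $\sigma$, so
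$$E_{\mathbf n}I\le E[\sigma;\ \Sigma_{n_i}\le\sigma]\to0 .$$
Moreover $Y'\to\infty$ in probability. Indeed, either $D\le n_i/2$, or at least $\Lambda_j(\Sigma_{\lfloor n_i/2\rfloor})$ customers join $Q_j$ during the visit. Mean idle times are bounded, so that of the following leg also tends to zero.

Write $U=U_1(\mathbf n)$, and let $\Delta$ be the change of $U_1$ over the cycle. Add (26) over the two legs and use $2(1-\rho)b>s_1+s_2+2$. This gives $E_{\mathbf n}\Delta\le-\varepsilon$ outside a finite set, for some $\varepsilon>0$. By (F4), an invariant law exists. Under it $z$ is tame, so (25) gives $E\Psi<\infty$. Thus $\pi_b$ is stable.

With $p'=\min\{p,2\}>1$, we have the elementary inequality
$$(U+\Delta)^p\le U^p+pU^{p-1}\Delta+C\big(|\Delta|^p+U^{p-p'}|\Delta|^{p'}\big).$$
Take expectations, using $|\Delta|\le C\Theta$ and (25). Since $p-p'<p-1$, Young's inequality gives, for some $k$,
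$$E_{\mathbf n}(U+\Delta)^p\le U^p-\varepsilon U^{p-1}+Cz^k .$$
By (F4), $EU^{p-1}<\infty$ in stationarity, and this holds for every $p\in[\nu,\nu+\frac12)$. Finally, (7) and (25) give
$$EN_*^{p-1}\le CE\big[\Theta(U+\Theta)^{p-1}\big]\le CE\big[z^r(1+U^{p-1})\big].$$
The right side is finite by Hölder's inequality, since $z$ is tame and $U$ has a moment of order slightly above $p-1$. Hence $P(N_*>x)\le x^{-(\nu-1/2)+o(1)}$, and Part 2 gives the matching lower bound. ∎
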